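\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,cite,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\calA}{\mathcal A}
\newcommand{\calE}{\mathcal E}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calP}{\mathcal P}
\newcommand{\calT}{\mathcal T}
\newcommand{\calV}{\mathcal V}
\newcommand{\calX}{\mathcal X}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bK}{\mathbf K}
\newcommand{\bM}{\mathbf M}
\newcommand{\bT}{\mathbf T}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
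\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\ntr}{\operatorname{\overline{tr}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Convergence and divergence of kEDMD for differential equations]{Convergence and divergence of kernel extended dynamic mode decomposition for differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Kernel extended dynamic mode decomposition (kEDMD) turns snapshots of a differential equation into a linear predictor. Its pointwise error analysis rests on the Koopman invariance of the native space. We show that convergence on a fixed time interval is not determined by the native space. For a radial kernel $\Phi$ of Sobolev type, kEDMD converges in the native norm for all vector fields, all dense sequences of nodes and all sampling times if and only if $|\xi|\,|\nabla\wh\Phi(\xi)|\le C\,\wh\Phi(\xi)$. Under this condition we prove pointwise error bounds which are independent of the sampling time, require data only near the predicted trajectory, and extend to bilinear surrogates of control systems. Mat\'ern kernels satisfy the condition. Wendland kernels violate it in every dimension, and with them kEDMD can diverge on uniform grids. In odd dimensions, on any domain whose diameter exceeds the support radius, this happens along a sequence of mesh widths and sampling times for all vector fields outside a hyperplane, including the Lorenz system. Raising the exponent of the Wendland function by one restores convergence.
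\end{abstract}

\maketitle

\noindent\textbf{Mathematics subject classifications (2020).} 37M99, 47B32, 47B33, 65D12, 65M12

\section{Introduction}
The Koopman operators $\calK_tf=f\circ A_t$ of a differential equation $\dot x=v(x)$ with flow $A_t$ describe the nonlinear motion by a linear evolution of observables \cite{Koop31}. This makes linear methods available for prediction and control, provided that the operators can be learned from data, see the tutorial \cite{MCWLL}. Kernel extended dynamic mode decomposition (kEDMD; \cite{WRK}) does so from snapshots $(x_i,A_\tau(x_i))$, taken at a finite set $\calX$ of nodes with a sampling time $\tau$. It returns a finite-rank operator $\wh\calK_\tau$, whose powers $\wh\calK_\tau^{\,n}$ serve as predictors for $\calK_{n\tau}$.

The pointwise error analysis of kEDMD was initiated by K\"ohne, Philipp, Schaller, Schiela and Worthmann \cite{KPSSW}. They proved that the native spaces of Wendland kernels are Koopman invariant and deduced a bound of the form
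\begin{equation}\label{eq:old}
\|\calK_{n\tau}f-\wh\calK_\tau^{\,n}f\|_\infty\le Ch^{k+1/2}\sum_{i=0}^n\|\calK_\tau\|^i\,\|f\|,
\end{equation}
where $h$ is the fill distance, $k$ is the smoothness index of the kernel, and the norms on the right are native norms. The approach has since been extended to control systems \cite{BPSW,SSBWA}, to reproducing kernel Banach spaces and Yosida approximations of the generator \cite{Tang}, and to delay coordinates \cite{Delay}. Computable multi-step bounds are given in \cite{BCC,CBLBC}, and invariance itself is studied systematically in \cite{CMPSW}.

For a differential equation, however, one prescribes a time horizon $T=n\tau$ rather than a number of steps. The right-hand side of \eqref{eq:old} then tends to infinity as the sampling gets faster. In control this limit cannot be avoided, since the usual bilinear surrogates are consistent only as $\tau\to0$ \cite{POR,SSBWA}. To our knowledge, it has not been decided whether kEDMD converges on a fixed time interval irrespective of the sampling time.

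In this paper, we answer this question. The answer is different for kernels with the same native space.
\begin{enumerate}[(i)]
\item \emph{Characterization.} For radial kernels $\Phi$ of Sobolev type, convergence in the native norm for all vector fields, nodes and sampling times is equivalent to the symbol condition
\begin{equation}\label{eq:S}
\sup_{\xi\in\R^d}\frac{|\xi|\,|\nabla\wh\Phi(\xi)|}{\wh\Phi(\xi)}<\infty.\tag{S}
\end{equation}
It suffices to test the two equations $\dot x=\pm x$ (Theorem~\ref{thm:equiv}).
\item \emph{Error bounds.} Under \eqref{eq:S}, the pointwise error is bounded independently of $\tau$, at the cost of less than one power of $h$ compared with a single step. No invariant domain and no separation of the nodes are needed. Bilinear surrogates converge uniformly in the input as $h$ and $\tau$ tend to zero independently (Theorem~\ref{thm:rate}).
\item \emph{Divergence.} The Wendland kernels of \cite{KPSSW} with $k\ge1$ violate \eqref{eq:S}, and their predictions can blow up on uniform grids in a fixed bounded domain (Theorem~\ref{thm:div}). In odd dimensions this is the generic behavior once the diameter of the domain exceeds the support radius, that is, as soon as the compact support produces zeros in the kernel matrix (Corollary~\ref{cor:dichotomy}). The Lorenz system on either of the cubes used in \cite{KPSSW} is an example.
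\end{enumerate}
The divergence has the following cause. A Wendland function is singular on the edge of its support. Through this singularity, a grid-scale oscillation at a point $x$ excites oscillations at distance one from $x$, and the flow feeds energy into the exchange.

Several of our tools have precedents. Theorem~\ref{thm:equiv} is an equivalence theorem in the spirit of Lax and Richtmyer \cite{LR}. Products of a semigroup with a general projection were related to quasi-contractivity in \cite{Mat}, and Koopman semigroups on kernel spaces are treated in \cite{IIS}. Lemma~\ref{lem:comm} is a commutator estimate of the type known from mean-field limits \cite{Ser,BJW}; a condition like \eqref{eq:S} is assumed in \cite{BJW}. The proof of Theorem~\ref{thm:rate} applies the classical Galerkin energy argument for transport equations \cite{Dup} to the Perron--Frobenius form of kEDMD \cite{BCC}. The minimum norm property of cubic interpolants is used for a similar purpose in \cite{KT}. Unstable eigenvalues of radial basis function discretizations were studied in \cite{PD}, and the highest grid frequency is a known source of instability for the Fourier method \cite{GHT}.

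Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:equiv}, \ref{sec:rate} and \ref{sec:wendland} contain the results (i), (ii) and (iii), respectively. Examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusions}.

\subsection*{Notation}
We write $\wh f(\xi)=\int f(x)e^{-ix\cdot\xi}\,dx$, $\jb\xi=(1+|\xi|^2)^{1/2}$ and $H^s=H^s(\R^d)$. The symbol $O(h^\infty)$ means $O(h^K)$ for every $K$, and $O(W^{-\infty})$ is understood likewise. The constants $c,C>0$ may change from line to line. Spaces are complexified when convenient.

\section{Native spaces and kernel EDMD for flows}\label{sec:setting}
\subsection{Sobolev kernels}
Let $\sigma>d/2+1$ and $\nu:=\sigma-d/2$. A \emph{Sobolev kernel of order $\sigma$} is a continuous radial function $\Phi:\R^d\to\R$ which decays faster than any power and satisfies
\[
c\jb\xi^{-2\sigma}\le\wh\Phi(\xi)\le C\jb\xi^{-2\sigma}.
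\]
The Mat\'ern kernel, $\wh\Phi=\jb\xi^{-2\sigma}$, is an example, and it satisfies \eqref{eq:S}. For any Sobolev kernel, all derivatives of $\wh\Phi$ are bounded. The Landau--Kolmogorov interpolation inequality on unit balls therefore gives
\begin{equation}\label{eq:decay}
|\partial^\alpha\wh\Phi(\xi)|\le C_{\alpha,s}\jb\xi^{-s}\qquad\text{for all }\alpha\text{ and all }s<2\sigma.
\end{equation}
The native space is $\calN=H^\sigma$ with $\|f\|_\calN^2=(2\pi)^{-d}\int|\wh f|^2/\wh\Phi$. The native space of any subset of $\R^d$ embeds isometrically into $\calN$ by minimal extension, so we work on $\R^d$ throughout. The dual space is $H^{-\sigma}$, and for a real measure $\mu$ the dual norm is
\[
\|\mu\|_*^2=\|\Phi*\mu\|_\calN^2=\iint\Phi(x-y)\,d\mu(x)\,d\mu(y)=(2\pi)^{-d}\int|\wh\mu|^2\,\wh\Phi\,d\xi.
\]
Set $\Phi_y=\Phi(\cdot-y)$. For a finite set $\calX\subset\R^d$, let $V_\calX=\spn\{\Phi_x:x\in\calX\}$ and $\bK_\calX=(\Phi(x-y))_{x,y\in\calX}$. The orthogonal projection $S_\calX$ of $\calN$ onto $V_\calX$ is interpolation on $\calX$. Its dual $S_\calX^*$ is the $\|\cdot\|_*$-orthogonal projection onto the measures supported in $\calX$.

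\subsection{Kernel EDMD and its generator}
Let $\calV$ be the set of vector fields $v(x)=Bx+v_0(x)$ with a matrix $B$ and $v_0\in C_c^\infty(\R^d,\R^d)$. On a bounded set, every smooth field agrees with one in $\calV$. For $v\in\calV$, the operators $\calK_t$ form a strongly continuous group on each $H^s$, $s\ge0$, by the chain rule and interpolation, cf.\ \cite[Theorem~4.2]{KPSSW}. The kEDMD approximant is
\[
\wh\calK_\tau:=S_\calX\calK_\tau S_\calX .
\]
This is the operator $\wh\calK_A^\calX$ of \cite{KPSSW} for $A=A_\tau$. It acts on nodal values by the matrix $(\Phi(A_\tau(x)-y))_{x,y\in\calX}\,\bK_\calX^{-1}$.

Let $\calE$ be the Hilbert space of all $f$ with $f,x_1f,\dots,x_df\in H^{\sigma+1}$. The generator $\calL=v\cdot\nabla$ is bounded from $\calE$ to $\calN$. By \eqref{eq:decay} and $\sigma>d/2+1$, the map $y\mapsto\Phi_y$ is continuous into $\calE$, with $\|\Phi_y\|_\calE\le C\jb y$. Put $G_\calX:=S_\calX\calL|_{V_\calX}$. For fixed $\calX$ we have $\wh\calK_\tau=I+\tau G_\calX+o(\tau)$ on $V_\calX$, and hence
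\begin{equation}\label{eq:euler}
\lim_{n\to\infty}\wh\calK_{t/n}^{\,n}=e^{tG_\calX}S_\calX .
\end{equation}
Lower bounds will come from Duhamel's formula: every $w\in C^1([0,t_*];V_\calX)$ satisfies
\begin{equation}\label{eq:duhamel}
\|w(t_*)\|_\calN\le\sup_{0\le t\le t_*}\|e^{tG_\calX}\|\,\Big(\|w(0)\|_\calN+\int_0^{t_*}\|\dot w-G_\calX w\|_\calN\,dt\Big).
\end{equation}
Norms of operators on $\calN$ or $V_\calX$ always refer to the native norm.

\section{Stability and convergence in the native norm}\label{sec:equiv}
In this section, we identify the Sobolev kernels for which kEDMD converges for all flows.

\begin{lemma}\label{lem:comm}
Let $\Psi$ be real and even with $\wh\Psi\in C^1$ and $|\wh\Psi|+|\xi|\,|\nabla\wh\Psi|\le C\jb\xi^{-2\sigma}$. For each $v\in\calV$ there is $\omega\ge0$ such that all finitely supported real measures $\mu$ satisfy
\[
\Big|\iint\big(v(x)-v(y)\big)\cdot\nabla\Psi(x-y)\,d\mu(x)\,d\mu(y)\Big|\le2\omega\|\mu\|_*^2 .
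\]
\end{lemma}
\begin{proof}
The derivative of $F(\xi)=\xi\wh\Psi(\xi)$ is $O(\jb\xi^{-2\sigma})$. The function $Bz\cdot\nabla\Psi(z)$ has the Fourier transform $-\sum_{i,j}B_{ij}\partial_jF_i$, which settles the linear part of $v$. By Fourier inversion, the contribution of $v_0$ is
\[
i(2\pi)^{-2d}\iint\wh v_0(\zeta)\cdot\big(F(\xi)-F(\xi+\zeta)\big)\,\wh\mu(\xi)\,\overline{\wh\mu(\xi+\zeta)}\,d\xi\,d\zeta .
\]
The mean value theorem and Peetre's inequality give
\[
|F(\xi)-F(\xi+\zeta)|\le C|\zeta|\jb\zeta^{2\sigma}\jb\xi^{-\sigma}\jb{\xi+\zeta}^{-\sigma}.
\]
Now apply the Cauchy--Schwarz inequality in $\xi$ and use the rapid decay of $\wh v_0$.
\end{proof}

We call a sequence of finite sets $\calX_j$ \emph{dense} if $\dist(x,\calX_j)\to0$ for every $x\in\R^d$.

\begin{theorem}\label{thm:equiv}
For a Sobolev kernel $\Phi$, the following statements are equivalent.
\begin{enumerate}[\rm(i)]
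\item $\Phi$ satisfies \eqref{eq:S}.
\item For each $v\in\calV$ there is $\omega\ge0$ with $\|\calK_t\|\le e^{\omega t}$ for all $t\ge0$.
\item For each $v\in\calV$ and $T>0$, the norms $\|\wh\calK_\tau^{\,n}\|$ are bounded uniformly over all finite sets $\calX$ and all $n,\tau$ with $n\tau\le T$.
\item For each $v\in\calV$ and $T>0$, each dense sequence $(\calX_j)$ and all $\tau_j\in(0,T]$, the approximants built from $\calX_j$ satisfy
\[
\lim_{j\to\infty}\ \max_{1\le n\le T/\tau_j}\big\|\wh\calK_{\tau_j}^{\,n}f-\calK_{n\tau_j}f\big\|_\calN=0\qquad\text{for all }f\in\calN .
\]
\item Statement {\rm(iv)} holds for $T=1$ and the two fields $v(x)=\pm x$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly, (iv) implies (v). We prove the other implications in four steps.

\smallskip\noindent\textbf{Step 1.} (i)$\Rightarrow$(ii)$\Rightarrow$(iii). For a finitely supported measure $\mu$, the measure $\mu_t=\calK_t^*\mu$ is its push-forward under $A_t$. Thus
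\begin{equation}\label{eq:energy}
\frac{d}{dt}\|\mu_t\|_*^2=\iint\big(v(x)-v(y)\big)\cdot\nabla\Phi(x-y)\,d\mu_t(x)\,d\mu_t(y).
\end{equation}
Lemma~\ref{lem:comm} with $\Psi=\Phi$ yields $\|\mu_t\|_*\le e^{\omega t}\|\mu\|_*$. Such measures are dense in $H^{-\sigma}$, so (ii) holds. Since $\|S_\calX\|\le1$, (ii) implies (iii).

\smallskip\noindent\textbf{Step 2.} (iii)$\Rightarrow$(iv). By (iii) and density we may assume $f\in C_c^\infty$. Then $t\mapsto\calK_tf$ belongs to $C^1([0,T];\calE)$. The span of the $\Phi_y$ is dense in $\calE$, because every $g$ with $\wh g\in C_c^\infty$ is a Bochner integral $\int\psi(y)\Phi_y\,dy$ with a Schwartz function $\psi$. Given $\eps>0$, we thus find a finite sum $w(t)=\sum_ia_i(t)\Phi_{y_i}$ whose distance from $\calK_tf$ in $C^1([0,T];\calE)$ is less than $\eps$. For large $j$ this remains true after each $y_i$ is moved to a nearest point of $\calX_j$. Then $w(t)\in V_{\calX_j}$ and $\|\dot w-\calL w\|_\calN\le C\eps$. With $\tau=\tau_j$, the difference
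\[
w(t+\tau)-\wh\calK_\tau w(t)=S_{\calX_j}\int_0^\tau\calK_{\tau-s}(\dot w-\calL w)(t+s)\,ds
\]
has norm at most $C\eps\tau$. Summing over the time steps and using (iii), we get $\|w(n\tau)-\wh\calK_\tau^{\,n}w(0)\|_\calN\le C\eps$, and (iv) follows.

\smallskip\noindent\textbf{Step 3.} Exact solutions on a lattice. Let $v(x)=\pm x$. Let $\Lambda\subset\R^d$ be a lattice with dual lattice $\Lambda^*=\{\gamma:\gamma\cdot\Lambda\subset2\pi\Z\}$. By \eqref{eq:decay}, the functions
\[
\Sigma(\xi)=\sum_{\gamma\in\Lambda^*}\wh\Phi(\xi+\gamma),\qquad
\Gamma(\xi)=\frac1{\Sigma(\xi)}\sum_{\gamma\in\Lambda^*}(\xi+\gamma)\,\wh\Phi(\xi+\gamma)
\]
are smooth on the torus $\R^d/\Lambda^*$. Take a smooth solution $u$ of $\partial_tu\pm\dv(\Gamma u)=0$ on this torus, and define $w$ by $\wh w=u\wh\Phi/\Sigma$. Then $w=\sum_{z\in\Lambda}\alpha_z(t)\Phi_z$, where the $\alpha_z$ are the Fourier coefficients of $u/\Sigma$. The series converges in $C^1([0,1];\calE)$, and
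\[
\|w\|_\calN^2=(2\pi)^{-d}\int_{\R^d/\Lambda^*}|u|^2/\Sigma\,d\xi .
\]
The Fourier transform of $\dot w-\calL w$ is $\partial_t\wh w\pm\dv(\xi\wh w)$, whose periodization is zero. Hence $\dot w-\calL w$ vanishes on $\Lambda$. Let $\calX_\rho=\{z\in\Lambda:|z|\le\rho\}$, and let $w_\rho$ be the corresponding partial sum. Then
\[
\dot w_\rho-G_{\calX_\rho}w_\rho=S_{\calX_\rho}(\partial_t-\calL)(w_\rho-w)\to0\qquad(\rho\to\infty)
\]
in $\calN$, uniformly on $[0,1]$.

Now let $2\xi_0\in\Lambda^*$. The set $\xi_0+\Lambda^*$ is symmetric about the origin, so $\Gamma(\xi_0)=0$. The time-one map of $\pm\Gamma$ fixes $\xi_0$ and has the Jacobian determinant $\exp(\pm\dv\Gamma(\xi_0))$ there. As the support of $u(0)$ shrinks to $\xi_0$, the method of characteristics shows that $\|w(1)\|_\calN^2/\|w(0)\|_\calN^2$ tends to the reciprocal of this number. By \eqref{eq:duhamel},
\begin{equation}\label{eq:latticegrowth}
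\liminf_{\rho\to\infty}\ \sup_{0\le t\le1}\|e^{tG_{\calX_\rho}}\|\ge\exp\big(\mp\tfrac12\dv\Gamma(\xi_0)\big).
\end{equation}
Writing $\xi\cdot\nabla\wh\Phi(\xi)=g(|\xi|)$, we also have
\begin{equation}\label{eq:divergence}
\dv\Gamma(\xi_0)=d+\frac1{\Sigma(\xi_0)}\sum_{\gamma\in\Lambda^*}g(|\xi_0+\gamma|).
\end{equation}

\smallskip\noindent\textbf{Step 4.} (v)$\Rightarrow$(i). Let $\calM_b=(1+2\Z)\times(b\Z)^{d-1}$, and fix $b\ge1$ such that
\begin{equation}\label{eq:b}
\sum_{m\in\calM_b\setminus\{\pm e_1\}}|m|^{-d-1}\le1 .
\end{equation}
This is possible because the limit of the sum as $b\to\infty$ is at most $\pi^2/4-2$. We apply Step~3 with $\Lambda^*=r(2\Z\times(b\Z)^{d-1})$ and $\xi_0=re_1$.

Suppose that $\dv\Gamma(\xi_0)$ is unbounded as $r\to\infty$. For one of the two signs, \eqref{eq:latticegrowth} and \eqref{eq:euler} then provide a dense sequence $(\calX_j)$ and numbers $n_j\tau_j\le1$ with $\|\wh\calK_{\tau_j}^{\,n_j}\|\to\infty$. By the uniform boundedness principle, this contradicts (v).

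Since $\Sigma(re_1)\le Cr^{-2\sigma}$, formula \eqref{eq:divergence} now gives constants $C_0$ and $r_0\ge1$ with
\[
2|g(r)|\le C_0r^{-2\sigma}+\sum_{m\in\calM_b\setminus\{\pm e_1\}}|g(r|m|)|,\qquad r\ge r_0 .
\]
For $d+1\le s<2\sigma$, the number $N_s=\sup_{r\ge r_0}r^s|g(r)|$ is finite for $s<2\sigma-1$ by \eqref{eq:decay}, and we need a bound for $s=2\sigma$. To obtain it, let $(Eg)(r)$ denote the sum on the right. Then $2|g|\le C_0r^{-2\sigma}+Eg$, and by \eqref{eq:b} the monotone map $E$ sends $r^{-s}$ to at most $r^{-s}$ for every $s\ge d+1$. Iterating the inequality $n$ times yields
\[
|g(r)|\le C_0r^{-2\sigma}+2^{-n}N_{d+1}\,r^{-d-1},\qquad r\ge r_0 .
\]
Here $N_{d+1}<\infty$, because $d+1<2\sigma-1$. Letting $n\to\infty$, we obtain $|g(r)|\le C_0r^{-2\sigma}$. As $\wh\Phi$ is radial, this is \eqref{eq:S}.
\end{proof}

\section{Pointwise error bounds independent of the sampling time}\label{sec:rate}
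Even when $\|\calK_\tau\|\le e^{\omega\tau}$, the bound \eqref{eq:old} contains a factor $T/\tau$. In this section, we remove it. We directly treat control systems
\begin{equation}\label{eq:control}
\dot x=\sum_{i=1}^Mu_i\,v_i(x),\qquad u\in\Delta:=\Big\{u\in[0,1]^M:\sum_iu_i=1\Big\},
\end{equation}
with $v_i\in C_c^\infty(\R^d,\R^d)$. This covers control-affine systems with inputs in a polytope, the $v_i$ being the fields at its vertices. The case $M=1$ is the autonomous one. Let $A^i_t$ and $\calK_t^i$ be the flow and the Koopman group of $v_i$. The bilinear kEDMD surrogate is
\[
\wh\calK_\tau(u):=\sum_{i=1}^Mu_i\,S_\calX\calK^i_\tau S_\calX .
\]

\begin{theorem}\label{thm:rate}
Let $\Phi$ be a Sobolev kernel of order $\sigma$. Let $T,\delta>0$, $\omega\ge0$, and $\gamma\in(0,1]$ with $\gamma<\nu-1$. There are $C,h_0>0$, depending only on these data and the $v_i$, such that the following holds. Let $n\ge1$ and $n\tau\le T$, and let $x(\cdot)$ solve \eqref{eq:control} with $u=u^j\in\Delta$ on $[j\tau,(j+1)\tau)$. Let $\calX$ be a finite set such that
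\begin{enumerate}[\rm(a)]
\item every point within distance $\delta$ of $x([0,n\tau])$ is within distance $h\le h_0$ of $\calX$, and
\item the matrices $e^{2\omega\tau}\bK_\calX-\bK_{A^i_\tau(\calX)}$ are positive semidefinite for $i=1,\dots,M$.
\end{enumerate}
Then, for all $f\in\calN$,
\[
\big|f(x(n\tau))-\big(\wh\calK_\tau(u^0)\cdots\wh\calK_\tau(u^{n-1})f\big)(x(0))\big|\le C\big(h^{\nu-\nu/\sigma}+\tau^\gamma\big)\|f\|_\calN .
\]
For $M=1$ the term $\tau^\gamma$ can be omitted. If $\Phi$ satisfies \eqref{eq:S}, then {\rm(b)} holds for all $\calX$ and $\tau$ with a single $\omega$.
\end{theorem}
\begin{proof}
Condition (b) says that $\|(\calK^i_\tau)^*\mu\|_*\le e^{\omega\tau}\|\mu\|_*$ for measures $\mu$ on $\calX$, so the last claim follows from Theorem~\ref{thm:equiv}. Put $P_j=\sum_iu_i^j(\calK^i_\tau)^*$. The prediction equals $\mu_n(f)$, where
\[
\mu_0=S_\calX^*\delta_{x(0)},\qquad\mu_{j+1}=S_\calX^*P_j\mu_j .
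\]
We have to estimate $\|\mu_n-\delta_{x(n\tau)}\|_*$. Set $\eps=h^{1-1/\sigma}\ge h$, so that $\eps^\nu=h^{\sigma-1}\eps^{-d/2}=h^{\nu-\nu/\sigma}$.

\smallskip\noindent\textbf{Step 1.} Smoothing the trajectory. Fix a smooth function $\varrho$ supported in the unit ball with $\wh\varrho(\xi)=1+O(|\xi|^\sigma)$. Let $\rho_0=\eps^{-d}\varrho((\cdot-x(0))/\eps)$, and let $\rho_j$ be the push-forward of this density under the flow of \eqref{eq:control} from time $0$ to $j\tau$. We have
\[
\|\rho_0-\delta_{x(0)}\|_*^2\le C\int\min\{1,|\eps\xi|^{2\sigma}\}\,|\xi|^{-2\sigma}\,d\xi=C\eps^{2\nu}.
\]
All derivatives of the flow and its inverse are bounded on $[0,T]$, uniformly in the input. Therefore
\begin{gather*}
\|\rho_j-\delta_{x(j\tau)}\|_*\le C\eps^\nu,\qquad\|\rho_j\|_{L^1}\le C,\\
\|\rho_j\|_{L^2}\le C\eps^{-d/2},\qquad\|\rho_{j+1}-\rho_j\|_{L^2}\le C\tau\eps^{-d/2-1},
\end{gather*}
and $\rho_j$ is supported within distance $C\eps$ of $x(j\tau)$.

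\smallskip\noindent\textbf{Step 2.} Moving the densities to the nodes. Fix points in the open unit cube which are unisolvent for polynomials of degree less than $\lceil\sigma\rceil$. Choose $C_1$ so large that, after any perturbation by at most $1/C_1$, they remain in the cube and have a uniformly bounded Lagrange basis. Tile $\R^d$ by cubes of side $C_1h$, and let $D$ be the union of those that meet the support of some $\rho_j$. If $h_0$ is small, then by (a) each of these cubes contains a scaled copy of such a configuration consisting of points of $\calX$. Let $Qg$ be the resulting piecewise polynomial interpolant of $g$ on $D$. The Bramble--Hilbert lemma, in its version for real orders \cite{DS}, gives
\[
\|g-Qg\|_{L^2(D)}\le Ch^s\|g\|_{H^s},\qquad s\in\{\sigma-1,\sigma\}.
\]
The functional $\pi_j(g)=\int\rho_j\,Qg\,dx$ is a measure on $\calX$. For $\eta_j=\rho_j-\pi_j$ we obtain
\[
\|\eta_j\|_{H^{1-\sigma}}\le Ch^{\sigma-1}\eps^{-d/2}=C\eps^\nu,\qquad
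\|\eta_{j+1}-\eta_j\|_*\le C\tau h^\sigma\eps^{-d/2-1}\le C\tau\eps^\nu .
\]

\smallskip\noindent\textbf{Step 3.} The defect. We split
\[
P_j\pi_j-\pi_{j+1}=(P_j\rho_j-\rho_{j+1})-(P_j-I)\eta_j+(\eta_{j+1}-\eta_j).
\]
Since $\|(\calK^i_\tau-I)g\|_{H^{\sigma-1}}\le C\tau\|g\|_{H^\sigma}$, the last two terms have $\|\cdot\|_*$-norm at most $C\tau\eps^\nu$. The first term vanishes if $M=1$. In general, let $A^u_\tau$ be the flow for the constant input $u=u^j$. Then $A^i_\tau-A^u_\tau=O(\tau)$ and $\sum_iu_iA^i_\tau-A^u_\tau=O(\tau^2)$. The embedding $H^\sigma\subset C^{1,\gamma}$ and Taylor's formula give
\[
\Big\|\sum_iu_i\,g\circ A^i_\tau-g\circ A^u_\tau\Big\|_\infty\le C\tau^{1+\gamma}\|g\|_\calN ,
\]
so the first term has norm at most $C\tau^{1+\gamma}$.

Finally, $\mu_{j+1}-\pi_{j+1}=S_\calX^*P_j(\mu_j-\pi_j)+S_\calX^*(P_j\pi_j-\pi_{j+1})$, and (b) yields
\[
\|\mu_{j+1}-\pi_{j+1}\|_*\le e^{\omega\tau}\|\mu_j-\pi_j\|_*+C\tau(\eps^\nu+\tau^\gamma).
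\]
Both $\|\mu_0-\pi_0\|_*$ and $\|\pi_n-\delta_{x(n\tau)}\|_*$ are at most $C\eps^\nu$. The discrete Gronwall inequality completes the proof.
\end{proof}

Note that condition (b) is a generalized eigenvalue bound which involves only the snapshots. It can be checked for any kernel, whether or not \eqref{eq:S} holds.

\section{Kernel EDMD with Wendland functions}\label{sec:wendland}
The failure of \eqref{eq:S} alone only gives divergence in the native norm, on grids that exhaust $\R^d$. In this section, we show that Wendland kernels lead to pointwise divergence on a fixed bounded domain.

\subsection{The symbol condition}
Let $k\ge1$ and $\ell\ge\sigma:=\frac{d+1}2+k$ be integers $k,\ell$. With $\mathcal I\phi(r)=\int_r^\infty t\phi(t)\,dt$, define
\[
\Phi^{\ell,k}(x)=\big(\mathcal I^k(1-\cdot\,)_+^\ell\big)(|x|),\qquad\beta:=\ell-\sigma .
\]
This is a Sobolev kernel of order $\sigma$. It is of class $C^{2k}$, vanishes outside the unit ball, and is a polynomial in $|x|$ inside \cite{Wend,CH}. By \cite[Theorem~1]{BFFP}, there are $c_0>0$ and $\kappa\ne0$ such that
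\begin{equation}\label{eq:asym}
\wh{\Phi^{\ell,k}}(\xi)=c_0|\xi|^{-2\sigma}\Big(1+\kappa|\xi|^{-\beta}\cos(|\xi|-\varphi)+O(|\xi|^{-1})\Big),\qquad\varphi=\frac\pi2(\ell+\sigma),
\end{equation}
as $|\xi|\to\infty$. The oscillating term comes from the edge of the support. The \emph{Wendland kernel} $\Phi_{d,k}$ is the one with the smallest exponent, $\ell=\lfloor d/2\rfloor+k+1$. For odd $d$ it has $\beta=0$ and $\varphi\in\pi\Z$. For even $d$ it has $\beta=\frac12$ and $\varphi\in\frac\pi4+\frac\pi2\Z$. In both cases $\cos\varphi\neq0$.

\begin{proposition}\label{prop:wendland}
{\rm(a)} The kernel $\Phi^{\ell,k}$ satisfies \eqref{eq:S} if and only if $\beta\ge1$. Hence $\Phi_{d,k}$ violates \eqref{eq:S}, while the kernel with the next larger exponent satisfies it.

{\rm(b)} Let $\rho<1$. For every kernel $\Phi^{\ell,k}$ there are $\omega,\tau_0>0$ such that condition {\rm(b)} of Theorem~{\rm\ref{thm:rate}} holds whenever $\diam\calX\le\rho$ and $\tau\le\tau_0$.
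\end{proposition}
\begin{proof}
(a) From $\nabla\Phi^{\ell,k+1}=-x\,\Phi^{\ell,k}$ we get $\nabla\wh{\Phi^{\ell,k}}=-\xi\,\wh{\Phi^{\ell,k+1}}$. If $\beta\ge1$, then $\Phi^{\ell,k+1}$ is a Sobolev kernel of order $\sigma+1$, and \eqref{eq:S} follows. Conversely, \eqref{eq:S} implies that $\log\wh\Phi$ varies by $O(|\xi|^{-1})$ on radial intervals of length $2\pi$. For $\beta<1$ this contradicts \eqref{eq:asym}.

(b) Let $\rho<\rho'<1$ and $\Psi=\chi\Phi^{\ell,k}$, where $\chi$ is smooth, radial, supported in the open unit ball, and equal to one for $|x|\le\rho'$. Then $\Psi$ is a linear combination of a test function and the functions $\chi|x|^i$ with odd $i\ge2k+1$. Their Fourier transforms are symbols of order $-d-i\le-2\sigma$, so Lemma~\ref{lem:comm} applies to $\Psi$. As long as the support of $\mu_t$ has diameter less than $\rho'$, we may replace $\Phi$ by $\Psi$ in \eqref{eq:energy}.
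\end{proof}

\subsection{Divergence on uniform grids}
From now on, $\Phi=\Phi_{d,k}$ with $k\ge1$, and $v\in C_c^\infty(\R^d,\R^d)$. Let $U\subset\R^d$ be a bounded open set with Lipschitz boundary, not necessarily connected, and let $\Omega\supset\overline U$ be bounded. For a unit vector $\theta$, put $U_\theta=U\cap(U-\theta)$. With $\calM=e_1+2\Z^d$ and $\theta_m=m/|m|$, we define
\begin{align*}
I_1(v)&=\sum_{m\in\calM}|m|^{2-2\sigma-2\ell}\int_{U_{\theta_m}}\theta_m\cdot\big(v(x+\theta_m)-v(x)\big)\,dx,\\
I_2(v)&=\sum_{m\in\calM}|m|^{2-2\sigma-2\ell}\int_{U_{\theta_m}}\big(\theta_m\cdot v(x)\big)\big(\theta_m\cdot v(x+\theta_m)\big)\,dx .
\end{align*}
Thus $I_1$ measures how fast the flow stretches the unit chords of $U$ on average. The number $I_2$ is negative if the two ends of such chords move in opposite directions along the chord.

\begin{theorem}\label{thm:div}
Assume that $I_2(v)<0$, or that $d$ is odd and $I_1(v)\neq0$. Then there is a sequence $h_j\to0$ with the following property. Let
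\[
h_j\Z^d\cap U\subset\calX_j\subset h_j\Z^d\cap\Omega,
\]
with at most $h_j^{-d/5}$ points of $\calX_j$ outside $\overline U$. Let $T>0$, $p>1+\beta$ and $0<\tau_j\le h_j^p$.
\begin{enumerate}[\rm(a)]
\item If $q<p-1-\beta$, then $\max_{1\le n\le T/\tau_j}\|\wh\calK_{\tau_j}^{\,n}\|\ge h_j^{-q}$ for all large $j$.
\item If $\sigma\le r<p-1-\beta$, then all $f$ in a dense $G_\delta$-subset of $H^r$ satisfy
\[
\limsup_{j\to\infty}\ \max_{1\le n\le T/\tau_j}\ \max_{x\in\calX_j}\big|(\wh\calK_{\tau_j}^{\,n}f)(x)\big|=\infty .
\]
\end{enumerate}
\end{theorem}

We prepare the proof with two lemmas. The first one collects inverse estimates.

\begin{lemma}\label{lem:inverse}
Let $\calX\subset h\Z^d\cap\Omega$, $0<\tau\le h\le1$ and $d/2<s\le r$. All measures $\mu=\sum_{x\in\calX}\alpha_x\delta_x$ and all $w\in V_\calX$ satisfy
\begin{gather}
\|\mu\|_{H^{-s}}\le Ch^{s-r}\|\mu\|_{H^{-r}},\qquad\sum_x|\alpha_x|\le Ch^{-\sigma}\|\mu\|_*,\label{eq:inv1}\\
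\|w\|_\calN\le Ch^{-\sigma}\max_\calX|w|.\label{eq:inv2}
\end{gather}
Moreover, on $V_\calX$ we have $\|G_\calX\|\le C/h$ and $\|\wh\calK_\tau-e^{\tau G_\calX}\|\le C\tau^2/h^2$.
\end{lemma}
\begin{proof}
Since $\wh\mu$ is periodic, $\|\mu\|_{H^{-s}}^2$ is comparable to the integral of $|\wh\mu|^2\jb\xi^{-2s}$ over $[-\pi/h,\pi/h]^d$. This gives the first inequality. By Parseval's identity, it also gives $\|\mu\|_*^2\ge ch^{2\sigma-d}\sum_x|\alpha_x|^2$, and the second inequality follows from $|\calX|\le Ch^{-d}$. For $w=\Phi*\mu$ we have $\|w\|_\calN^2=\sum_x\overline{\alpha_x}w(x)$, which proves \eqref{eq:inv2}.

Next, $\|w\|_{H^{\sigma+1}}\le C\|\mu\|_{H^{1-\sigma}}\le Ch^{-1}\|w\|_\calN$, so $\|G_\calX\|\le C/h$. For any measure $\mu'$ on $\calX$,
\[
\big|\mu'\big((\calK_\tau-I-\tau\calL)w\big)\big|\le C\tau^2\|\mu'\|_{H^{1-\sigma}}\|w\|_{H^{\sigma+1}}\le C\tau^2h^{-2}\|\mu'\|_*\|w\|_\calN .
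\]
Hence both $\wh\calK_\tau$ and $e^{\tau G_\calX}$ are within $C\tau^2/h^2$ of $I+\tau G_\calX$.
\end{proof}

The second lemma concerns the slowly varying amplitudes of grid-scale oscillations. Fix $P$ with $\overline U+[-2,2]^d\subset(-P/2,P/2)^d$, and regard $U$ as a subset of $\T=\R^d/P\Z^d$. We write $\|a\|$ for the $L^2$-norm on $\T$ with normalized measure, and $\calT_\theta a=a(\cdot+\theta)$. Let $\calP_W$ be the space of trigonometric polynomials on $\T$ of degree at most $W$ in each variable.

For a large integer $W$, let $Y\subset\T$ be the uniform grid with $(2W+1)^d$ points, and let $\psi_z\in\calP_W$ be the Dirichlet kernel centered at $z\in\T$, normalized in $L^2$. The $\psi_y$, $y\in Y$, form an orthonormal basis of $\calP_W$, in which $a\in\calP_W$ has the coefficients $|Y|^{-1/2}a(y)$. Define
\begin{align*}
\calA&=\spn\{\psi_y:y\in Y\cap U\},\\
\calP^0&=\big\{a\in\calP_{W-W^{2/3}}:a(y)=0\text{ for all }y\in Y\text{ with }\dist(y,\partial U)\le W^{-1/3}\big\}.
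\end{align*}
Then $\dim\calA\asymp W^d$, and $\calP^0$ has codimension $O(W^{d-1/3})$ in $\calP_{W+W^{2/3}}$. Let $\Pi$ be the orthogonal projection of $L^2(\T)$ onto $\calA$. By $\ntr$ we denote the trace of an operator on $\calA$, divided by $\dim\calA$.

\begin{lemma}\label{lem:trig}
{\rm(a)} Let $a\in\calP^0$ with $\|a\|\le1$. If $a\in\calA$, then $a=O(W^{-\infty})$ on $\T\setminus U$. If $a\perp\calA$, then $a=O(W^{-\infty})$ on $\overline U$. Both bounds are uniform in $a$.

{\rm(b)} For $g,g'\in C(\T)$ and unit vectors $\theta,\theta'$, we have $\ntr(\Pi g\calT_\theta)\to0$ as $W\to\infty$, and
\[
\ntr(\Pi g\calT_\theta\,\Pi g'\calT_{\theta'})\to
\begin{cases}|U|^{-1}\int_{U_\theta}g(x)g'(x+\theta)\,dx,&\theta'=-\theta,\\0,&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
(a) Take $\chi_W:\R\to[0,1]$ equal to one for $|t|\le W-W^{2/3}$ and to zero for $|t|\ge W$, with $\chi_W^{(K)}=O(W^{-2K/3})$ for each $K$. Let $\phi\in\calP_W$ have the Fourier coefficients $\prod_i\chi_W(l_i)$, $l\in\Z^d$. Summation by parts gives $|\phi(x)|\le C_KW^d(W^{2/3}|x|)^{-K}$, where $|x|$ is the distance to $0$ in $\T$. Discrete orthogonality gives $a(x)=|Y|^{-1}\sum_{y\in Y}a(y)\phi(x-y)$. In both cases, $a(y)\neq0$ implies that $y$ has distance at least $W^{-1/3}$ from the set in question.

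(b) The Dirichlet kernels concentrate at their centers. Thus $\|g\psi_z-g(z)\psi_z\|\to0$ uniformly in $z$, and for every $\eps>0$, uniformly in $z$,
\[
\sup_{|z'-z|\ge\eps}|\langle\psi_z,\psi_{z'}\rangle|\to0,\qquad\sum_{y\in Y,\,|y-z|\ge\eps}|\langle\psi_z,\psi_y\rangle|^2\to0 .
\]
In particular, $\|\Pi\psi_z-\mathbf 1_U(z)\psi_z\|\to0$ uniformly for $\dist(z,\partial U)\ge\eps$. Evaluate the traces in the basis $(\psi_y)_{y\in Y\cap U}$, using $\calT_\theta\psi_z=\psi_{z-\theta}$. The diagonal entries in the first trace tend to zero. In the second trace, apart from a fraction $O(\eps)$ of the indices $y$, they are
\[
g(y-\theta-\theta')\,g'(y-\theta')\,\mathbf 1_U(y-\theta')\,\langle\psi_{y-\theta-\theta'},\psi_y\rangle+o(1).
\]
This tends to zero unless $\theta'=-\theta$, in which case we obtain a Riemann sum of the stated integral.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
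We derive a linear equation for the amplitude of the oscillation $\zeta(z)=(-1)^{z_1/h}$ on $h\Z^d$. A trace computation shows that a fixed proportion of its modes is unstable. A dimension count then yields an unstable amplitude which solves the true equation up to $O(h^\infty)$. We suppress the index $j$ and put
\[
R=\pi/h,\qquad W=\lceil R^{1/4}\rceil,\qquad\lambda=R^{1-\beta}.
\]

\smallskip\noindent\textbf{Step 1.} The amplitude equation. Let $\mathfrak m$ and $\mathfrak t$ be the Fourier multipliers which multiply $e^{i\eta\cdot x}$ by
\[
\frac{R^{2\sigma}}{c_0}\sum_{m\in\calM}\wh\Phi(\eta+Rm)\qquad\text{and}\qquad
\frac{R^{2\sigma}}{c_0\lambda}\sum_{m\in\calM}i(\eta+Rm)\,\wh\Phi(\eta+Rm),
\]
respectively. With $c_h=c_0h^{-d}R^{-2\sigma}$, Poisson summation gives, for $a\in\calP_W$ and $x\in h\Z^d$,
\begin{equation}\label{eq:poisson}
\begin{aligned}
\sum_{z\in h\Z^d}\zeta(z)a(z)\,\Phi(x-z)&=c_h\,\zeta(x)\,(\mathfrak ma)(x),\\
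\sum_{z\in h\Z^d}\zeta(z)a(z)\,\nabla\Phi(x-z)&=c_h\lambda\,\zeta(x)\,(\mathfrak ta)(x).
\end{aligned}
\end{equation}
For $|\eta|\le CW$ we have $|\eta+Rm|=R|m|+\theta_m\cdot\eta+O(R^{-1/2})$. We insert \eqref{eq:asym} and combine the terms $m$ and $-m$. The non-oscillating part of the second symbol is $O(R^{\beta-1}W)=o(1)$, because $\sum_\calM m|m|^{-2\sigma}=0$. With $Z=\sum_\calM|m|^{-2\sigma}$ we obtain, in the operator norm on $\calP_W$,
\begin{equation}\label{eq:mult}
\begin{aligned}
\mathfrak m&=Z+\kappa R^{-\beta}\sum_{m\in\calM}|m|^{-\sigma-\ell}\cos(R|m|-\varphi)\,\calT_{\theta_m}+o(1),\\
\mathfrak t&=-\kappa\sum_{m\in\calM}|m|^{1-\sigma-\ell}\sin(R|m|-\varphi)\,\theta_m\calT_{\theta_m}+o(1).
\end{aligned}
\end{equation}
Here and below we use $\sum_\calM|m|^{2-2\sigma}<\infty$.

Let $\tilde v$ be a smooth field on $\T$ that equals $v$ on $\overline U$. Its Fourier partial sum $v_W$ of degree $\lfloor W^{2/3}\rfloor$ satisfies $\|v_W-\tilde v\|_\infty=O(h^\infty)$. On $\calA$ we define
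\[
\bM=\Pi\,\mathfrak m,\qquad\bT=\Pi\,(v_W\cdot\mathfrak t),\qquad\bB=\bM^{-1}\bT .
\]
The symbol of $\mathfrak m$ is bounded below by a positive constant. Hence $\|\bB\|\le b$ with $b$ independent of $h$.

\smallskip\noindent\textbf{Step 2.} Choice of the mesh widths. For $m\in\calM$ the integer $|m|^2$ is odd. Thus $|m|=l_m\sqrt{q_m}$ with $l_m$ odd and $q_m$ squarefree. The square roots of the squarefree positive integers are linearly independent over $\mathbb Q$. By Kronecker's theorem and a diagonal argument, there are $R_j\to\infty$ with $R_j\sqrt{q_m}\to\pi/2$ modulo $2\pi$ for every $m$. With $\chi_m=\sin(l_m\pi/2)\in\{\pm1\}$, it follows that
\[
\sin(R_j|m|-\varphi)\to\chi_m\cos\varphi,\qquad\cos(R_j|m|-\varphi)\to\chi_m\sin\varphi .
\]
We set $h_j=\pi/(R_j+\delta)$. If $I_2(v)<0$, we take $\delta=0$. Otherwise $d$ is odd, so that $\beta=0$ and $\sin\varphi=0$, and $\delta$ is a small number to be fixed in Step~3.

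For each direction $\theta\in\{\theta_m:m\in\calM\}$, let
\[
s_\theta=-\kappa\cos\varphi\sum_{m:\,\theta_m=\theta}\chi_m|m|^{1-\sigma-\ell}.
\]
The sum runs over the positive odd multiples of one shortest vector $m_\theta$. It equals $\pm|m_\theta|^{1-\sigma-\ell}(1-3^{1-\sigma-\ell}+5^{1-\sigma-\ell}-\cdots)$. Consequently, with a constant $c_1>0$,
\begin{equation}\label{eq:weights}
s_{-\theta}=s_\theta,\qquad s_\theta^2=c_1|U|\sum_{m:\,\theta_m=\theta}|m|^{2-2\sigma-2\ell}.
\end{equation}
Put $\bC=\sum_\theta s_\theta\,\Pi\calT_\theta$ and $\bT_0=\sum_\theta s_\theta\,\Pi(\theta\cdot\tilde v)\calT_\theta$. Expanding \eqref{eq:mult} in $\delta$, we find
\[
\bM=Z+\delta\bC+O(\delta^2)+o(1),\qquad\bT=\bT_0+O(\delta)+o(1)\qquad(j\to\infty).
\]

\smallskip\noindent\textbf{Step 3.} Unstable eigenvalues. Lemma~\ref{lem:trig}(b), \eqref{eq:mult}, \eqref{eq:weights} and dominated convergence give
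\[
\ntr\bT\to0,\qquad\ntr(\bT_0^2)\to-c_1I_2(v),\qquad
\ntr(\bT_0\bC)\to\sum_\theta\frac{s_\theta^2}{|U|}\int_{U_\theta}\theta\cdot v\,dx=-\frac{c_1}2I_1(v).
\]
For the last equality we paired $\theta$ with $-\theta$. We claim that, for some $c_2>0$ and all large $j$, the eigenvalues $z_i$ of $\bB$ satisfy
\begin{equation}\label{eq:unstable}
\sum_i(\re z_i)_+\ge c_2\dim\calA .
\end{equation}
If $I_2(v)<0$, then $\bB=\bT_0/Z+o(1)$, and so
\[
b\sum_i|\re z_i|\ge\sum_i(\re z_i)^2\ge\re\sum_iz_i^2\ge c\dim\calA .
\]
Together with $\sum_i\re z_i=o(\dim\calA)$, this gives \eqref{eq:unstable}. In the other case,
\[
\ntr\bB=\frac{\ntr\bT}Z-\frac{\delta\,\ntr(\bC\bT_0)}{Z^2}+O(\delta^2)+o(1)=\frac{c_1I_1(v)}{2Z^2}\,\delta+O(\delta^2)+o(1).
\]
We fix a small $\delta\ne0$ with the sign of $I_1(v)$, and \eqref{eq:unstable} follows again.

By Weyl's inequalities between eigenvalues and singular values, the singular values $\varsigma_i$ of $e^{s\bB}$, $s>0$, satisfy $\sum_i(\log\varsigma_i)_+\ge c_2s\dim\calA$. Each of them is at most $e^{bs}$. Hence there is a subspace $\calA_s^+\subset\calA$ with
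\begin{equation}\label{eq:expanding}
\dim\calA_s^+\ge\frac{c_2}{2b}\dim\calA,\qquad\|e^{s\bB}a\|\ge e^{c_2s/2}\|a\|\quad\text{for }a\in\calA_s^+ .
\end{equation}

\smallskip\noindent\textbf{Step 4.} Accurate amplitudes. For $a\in\calA$ put
\[
Ja=\sum_{z\in h\Z^d\cap U}\zeta(z)a(z)\Phi_z\in V_\calX,\qquad
\mathcal Ra=\mathfrak m\bB a-v_W\cdot\mathfrak ta\in\calP_{W+W^{2/3}} .
\]
Then $\|Ja\|_\calN\le Ch^{-2d}\|a\|$, and $\mathcal Ra\perp\calA$ by the definition of $\bB$. Let $\calA_0$ consist of all $a\in\calA$ such that
\[
a,\ \bB a,\ \mathcal Ra\in\calP^0\qquad\text{and}\qquad\lambda J\bB a=\calL Ja\ \text{ on }\calX\setminus\overline U .
\]
This subspace has codimension $O(W^{d-1/3})+h^{-d/5}=O(W^{d-1/5})$ in $\calA$.

Let $a\in\calA_0$ with $\|a\|=1$. By Lemma~\ref{lem:trig}(a), the functions $a$ and $\bB a$ are $O(h^\infty)$ on $\T\setminus U$, and $\mathcal Ra$ is $O(h^\infty)$ on $\overline U$. For $x\in\calX\cap\overline U$, the sums in \eqref{eq:poisson} only involve points within distance one of $\overline U$. Restricting them to $z\in U$ therefore causes an error $O(h^\infty)$, and
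\[
(\lambda J\bB a-\calL Ja)(x)=c_h\lambda\,\zeta(x)\,(\mathcal Ra)(x)+O(h^\infty)=O(h^\infty).
\]
At the remaining nodes the left-hand side is zero. Thus \eqref{eq:inv2} yields the first of the two estimates
\begin{equation}\label{eq:intertwine}
\|\lambda J\bB a-G_\calX Ja\|_\calN=O(h^\infty)\|a\|,\qquad\|Ja\|_\calN\ge ch^\sigma\|a\|,\qquad a\in\calA_0 .
\end{equation}
For the second one, note that $|a|$ attains its maximum, which is at least one, in $U$. By Bernstein's inequality and $hW\to0$, we have $|a|\ge1/2$ at a nearest point of $h\Z^d$. That point must then lie in $U$ as well, and \eqref{eq:inv1} applies.

\smallskip\noindent\textbf{Step 5.} Growth of $e^{tG_\calX}$. Fix $K>0$, and let $s_*=K\log R$ and $N=\lceil\log^2R\rceil$. The conditions $\bB^ia\in\calA_0$, $0\le i\le N$, define a subspace of codimension $o(W^d)$. By \eqref{eq:expanding}, it contains a unit vector $a\in\calA_{s_*}^+$ for large $j$. The curve
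\[
a(s)=\sum_{i=0}^N\frac{s^i}{i!}\,\bB^ia,\qquad0\le s\le s_*,
\]
lies in $\calA_0$ and satisfies $\|a(s)\|\le R^{bK}$. Since $(bs_*)^N/N!=O(h^\infty)$, both $a'(s)-\bB a(s)$ and $a(s)-e^{s\bB}a$ are $O(h^\infty)$. Let $w(t)=Ja(\lambda t)$ and $t_*=s_*/\lambda$. By \eqref{eq:expanding} and \eqref{eq:intertwine},
\[
\|\dot w-G_\calX w\|_\calN=O(h^\infty),\qquad\|w(0)\|_\calN\le Ch^{-2d},\qquad\|w(t_*)\|_\calN\ge ch^{\sigma-c_2K/2}.
\]
We choose $K$ with $c_2K/2>p+\sigma+2d$. Then \eqref{eq:duhamel} shows that, for large $j$,
\begin{equation}\label{eq:growth}
\sup_{0\le t\le t_*}\|e^{tG_\calX}\|\ge h^{-p},\qquad t_*\le Ch^{1-\beta}\log(1/h)\le T .
\end{equation}

\smallskip\noindent\textbf{Step 6.} Positive sampling times. Let $\Theta_0$ and $\Theta$ be the maxima of $\|e^{n\tau G_\calX}\|$ and $\|\wh\calK_\tau^{\,n}\|$ over $0\le n\tau\le t_*$. Since $\tau\|G_\calX\|\le C$, we have $\Theta_0\ge ch^{-p}$ by \eqref{eq:growth}. Telescoping $e^{n\tau G_\calX}-\wh\calK_\tau^{\,n}$ on $V_\calX$ and using Lemma~\ref{lem:inverse} gives
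\[
\Theta_0\le\Theta+Ct_*\tau h^{-2}\,\Theta_0\,\Theta .
\]
Therefore $\Theta\ge c\min\{\Theta_0,\,h^2/(t_*\tau)\}\ge ch^{1+\beta-p}/\log(1/h)$, which proves (a).

For (b), choose $q\in(r,p-1-\beta)$. By (a), there are $n\le T/\tau$ and a measure $\mu=\sum_{x\in\calX}\alpha_x\delta_x$ with $\|\mu\|_*=1$ and $\|(\wh\calK_\tau^{\,n})^*\mu\|_*\ge h^{-q}$. By \eqref{eq:inv1}, some $x\in\calX$ satisfies $\|(\wh\calK_\tau^{\,n})^*\delta_x\|_*\ge ch^{\sigma-q}$, and hence
\[
\|(\wh\calK_\tau^{\,n})^*\delta_x\|_{H^{-r}}\ge ch^{r-q}\to\infty .
\]
The left-hand side is the norm of the functional $f\mapsto(\wh\calK_\tau^{\,n}f)(x)$ on $H^r$. The Banach--Steinhaus theorem completes the proof.
\end{proof}

In odd dimensions, the support radius separates convergence from generic divergence.

\begin{corollary}\label{cor:dichotomy}
Let $d$ be odd, let $U$ be a bounded Lipschitz domain, and let $\calX=h\Z^d\cap\overline U$.
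\begin{enumerate}[\rm(a)]
\item Let $\diam U<1$, $v\in C_c^\infty$ and $T,\delta>0$. There are $C,h_0,\tau_0>0$ such that
\[
\big|(\calK_{n\tau}f-\wh\calK_\tau^{\,n}f)(x)\big|\le Ch^{\nu-\nu/\sigma}\|f\|_\calN
\]
for all $h\le h_0$, $\tau\le\tau_0$, $n\tau\le T$ and $f\in\calN$, and all $x\in U$ whose trajectory keeps distance $\delta$ from $\partial U$ up to time $n\tau$.
\item Let $\diam U>1$. Then the conclusions of Theorem~{\rm\ref{thm:div}} hold for all $v$ outside the closed hyperplane $\{I_1=0\}$, in particular for $v(x)=-x$ on $\overline U$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from Proposition~\ref{prop:wendland}(b) and Theorem~\ref{thm:rate}. In (b), the connected open set $U$ contains two points at distance one. The $\theta_m$ are dense in the unit sphere, so $|U_{\theta_m}|>0$ for some $m$. Hence the linear functional $I_1$ is negative at $v(x)=-x$.
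\end{proof}

\begin{remark}
(a) The other approximant considered in \cite{KPSSW}, $S_\calX\calK_\tau$, satisfies $(S_\calX\calK_\tau)^{n+1}=\wh\calK_\tau^{\,n}\calK_\tau$ for $n\ge1$. Since $\calK_\tau^{-1}$ is uniformly bounded, it diverges as well.

(b) Theorem~\ref{thm:div} does not contradict \eqref{eq:old}, which gives convergence for each fixed $\tau$. It shows that no bound of this kind can hold uniformly in $\tau$.

(c) The exponent $p$ in \eqref{eq:growth} is arbitrary. Thus the continuous-time surrogate $e^{tG_\calX}$ grows faster than every power of $1/h$ along the sequence $(h_j)$.
\end{remark}

\section{Examples}\label{sec:examples}
We apply Theorem~\ref{thm:div} to a linear equation and to the two systems simulated in \cite{KPSSW}. In each case the vector field is cut off far from the nodes.

\subsection{A stable linear equation}
Let $v(x)=-x$ in any dimension, and let $U$ be a Lipschitz domain in the open unit ball with $\diam U>1$. If $x$ and $y=x+\theta$ lie in $U$ and $|\theta|=1$, then
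\[
2\,\theta\cdot x=|y|^2-|x|^2-1<0<|y|^2-|x|^2+1=2\,\theta\cdot y .
\]
Hence $I_2(v)<0$. Every Wendland kernel with $k\ge1$ thus produces divergence on uniform grids for the equation $\dot x=-x$.

\subsection{Lorenz system}
Let
\[
v(x)=\big(10(x_2-x_1),\ x_1(28-x_3)-x_2,\ x_1x_2-\tfrac83x_3\big),
\]
and let $U$ be an axis-parallel box with center $x_c$ and $\diam U>1$, for instance $(0,1)^3$ or $(0,4)^3$. Since $v$ is quadratic, $v(x+\theta)-v(x)=Dv(x+\theta/2)\theta$ is affine in $x$. The set $U_\theta$ is empty or a box with center $x_c-\theta/2$. Thus
\[
I_1(v)=\sum_{m\in\calM}|m|^{2-4\sigma}\,|U_{\theta_m}|\ \theta_m\cdot Dv(x_c)\theta_m .
\]
The set $\calM$ and the weights are invariant under sign changes of single coordinates, so the off-diagonal entries of $Dv(x_c)$ cancel. The diagonal entries are $-10$, $-1$ and $-8/3$. Hence $I_1(v)<0$, and Theorem~\ref{thm:div} applies to the uniform grids $h_j\Z^3\cap\overline U$ for every $k\ge1$.

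\subsection{Duffing oscillator}
Suppose that two interior points $y,y'$ of $\Omega$ satisfy $|y-y'|=1$, and that $(y'-y)\cdot v(y)$ and $(y'-y)\cdot v(y')$ have strictly opposite signs. If $U$ is the union of two small balls around $y$ and $y'$, then $I_2(v)<0$ by continuity. We may complete $h_j\Z^d\cap U$ by a subgrid of $h_j\Z^d\cap\Omega$ with mesh width of order $h_j^{1/5}$. For a box $\Omega$, this gives locally refined grids whose fill distance tends to zero and on which kEDMD diverges.

For $v(x)=(x_2,\,x_1-3x_1^3)$ on $\Omega=[-2,2]^2$, take $y=(3/10,\,2/5)$ and $y'=-y$. The field is odd and $y\cdot v(y)=y_1y_2(2-3y_1^2)\neq0$, so the sign condition holds.

\section{Conclusions}\label{sec:conclusions}
Koopman invariance controls a single step of kEDMD, but convergence on a time interval depends on the inner product of the native space. For Sobolev kernels, \eqref{eq:S} is necessary and sufficient for unconditional convergence in the native norm, and it yields pointwise bounds for prediction and control. Wendland kernels miss the condition because their degree is minimal, and the remedy is simple. For $d\in\{2,3\}$ and $k=1$, it amounts to replacing $(1-r)_+^4(4r+1)$ by $(1-r)_+^5(5r+1)$. This changes neither the sparsity pattern nor, up to equivalence of norms, the native space.

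Some questions remain open. We have proved divergence along particular sequences of mesh widths and for $\tau\le h^p$ with $p>1+\beta$; we do not know the behavior under slower refinement of $\tau$. In even dimensions, we do not know whether divergence on uniform grids is generic. We also make no claim that the exponent in Theorem~\ref{thm:rate} is optimal.

\end{document}
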